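\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{Look One Slot Ahead: A Short Proof of the Co-Bandit Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-Bandit, an algorithm of Appavoo, Gilbert and Tan, lets mobile devices pool their observations while choosing among $k$ wireless networks. Its main guarantee bounds the weak regret of each device over $T$ slots by $2e\sqrt{(d+1)T\ln k/\max\{1/k,b_0\}}+d$, where $d$ is the largest delay and $b_0$ is the probability of hearing a neighbor. The original proof takes several pages. We prove the bound in under a page, from the two properties of the observation probabilities on which that proof rests, and we use only first moments. The constant $2e$ improves to $e+1/e$, and the condition on $T$ disappears.

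Neither property is automatic, and we show that the bound can fail when either is omitted. We therefore also derive the bound directly from the communication model, for unbiased estimates and at least $7k/6$ devices.
\end{abstract}

\section{Introduction}
A device within range of several wireless networks learns the quality of a network only by using it, or by being told. A device that learns alone faces an adversarial bandit problem, for which EXP3 \cite{auer} has regret of order $\sqrt{kT\ln k}$. With full information, the factor $k$ under the root is not needed \cite{book}. Appavoo, Gilbert and Tan \cite{agt} designed Co-Bandit for the ground in between: devices exchange some of their observations, which may arrive up to $d$ slots late. Their Theorem~1 quantifies what this gains.

Delay is what makes the analysis hard. An observation is weighted by a probability from the slot in which it was made, but it updates the distribution of a later slot. Following \cite{cgmm}, the proof in \cite{agt} expands the potential to second order, and must then show that no probability grows much in the meantime. This calls for an induction that restricts the learning rate, a second lemma for the opposite direction, and a three-case analysis of products of estimates.

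We avoid these steps. Like Gy\"orgy and Joulani \cite{gj}, we charge each estimate to the distribution obtained \emph{after} the update. Then only the decrease of a probability matters, and it is bounded in one line. What remains is a product of two estimates. For Co-Bandit, one factor of this product can be bounded pointwise and the other in expectation, so their joint distribution is never needed.

Our contributions are as follows.
\begin{enumerate}
\item We give a short, self-contained proof of the regret bound under the premises of the original analysis, with a smaller constant and for every horizon (Theorem~\ref{thm:main}).
\item One premise is deduced in \cite{agt} from the communication model, by an argument that has a gap. We prove the bound without it when there are enough devices (Theorem~\ref{thm:links}).
\item We show by two examples that the statement in \cite{agt} is false if it is read with no such conditions (Proposition~\ref{prop:limits}).
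\end{enumerate}

\section{Wireless network selection}
There are $n$ devices, $k$ networks available to all of them, and slots $t=1,\dots,T$. We take $k\ge2$, since otherwise there is no regret. An \emph{assignment of rewards} fixes a gain $g_t(i)\in[0,1]$ for each network and slot. The corresponding loss is
\[
\ell_t(i)=\max_{m}g_t(m)-g_t(i)\in[0,1],
\]
and an observation of network $i$ in slot $t$ supplies $\ell_t(i)$. As in the regret analysis of \cite{agt} (see Fact~3 there), the losses are constants. They do not react to the devices' choices or messages.

We fix one device $j$, and write $p_t$ for the distribution given by its weights in slot $t$. As in \cite[Appendix~A]{agt}, its expected weak regret $\E[L_{\text{Co-Bandit}}(T)-L_{\min}(T)]$ is
\[
R_T=\sum_{t=1}^T\E\ip{p_t}{\ell_t}-\min_i\sum_{t=1}^T\ell_t(i).
\]

\section{Co-Bandit}
We recall the parts of the algorithm that the analysis uses. Our $p_t(i)$, $I_{s,t}(i)$ and $q_{s,t}(i)$ are written $p_{i,j}(t)$, $I_{i,j}(s,t)$ and $q_{i,j}(s,t)$ in \cite{agt}. The distribution of an arbitrary device $v$ is denoted by $p^v_t$.

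\noindent\textbf{Selection and explicit exploration.}
The devices select networks using independent coins. Each network that a device has not heard of for more than $x$ slots is explored with probability $1/n$. With the remaining probability, device $v$ samples from $p^v_t$.

\noindent\textbf{Cooperation and delayed feedback.}
Observations are sent and forwarded along a random directed graph, drawn anew in each slot. In slot $t$, a device uses those made in the window
\[
S_t=\{\max\{1,t-d\},\dots,t\}.
\]
For $s\in S_t$, let $H_{s,t}$ consist of $j$ and the devices whose observation from slot $s$ has reached $j$ by the end of slot $t$. Let $I_{s,t}(i)$ indicate that a device in $H_{s,t}$ selected $i$ in slot $s$.

\noindent\textbf{Update rule.}
Writing $\avg$ for the arithmetic mean, the loss estimates are
\[
X_{s,t}(i)=\frac{\ell_s(i)\,I_{s,t}(i)}{q_{s,t}(i)},
\qquad
\hl_t=\avg_{s\in S_t}X_{s,t},
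\]
and the weights and probabilities are
\[
w_t(i)=e^{-\eta\sum_{u<t}\hl_u(i)},\quad
W_t=\sum_i w_t(i),\quad
p_t=\frac{w_t}{W_t}.
\]
The algorithm in \cite{agt} also divides the weights by their maximum, which does not change $p_t$.

\noindent\textbf{Observation probabilities.}
Table~I of \cite{agt} defines $q_{s,t}(i)$ as the probability that $I_{s,t}(i)=1$. The pseudocode computes it as
\begin{equation}\label{eq:product}
q_{s,t}(i)=1-\prod_{v\in H_{s,t}}\bigl(1-p^v_s(i)\bigr).
\end{equation}
Formula \eqref{eq:product} is that probability, given the past and the graphs, when the graphs are independent of the devices' coins and there is no explicit exploration. It does not account for explicit exploration.

\section{Theoretical analysis of Co-Bandit}
Throughout, we write
\[
\beta=\max\Bigl\{\frac1k,\,b_0\Bigr\},\qquad
M=\sqrt{\frac{(d+1)\,T\ln k}{\beta}}.
\]
The analysis in \cite{agt} relies on the following two properties, for all $t$, all $s\in S_t$ and all $i$.
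\begin{enumerate}
\item[(a)] $q_{s,t}(i)=\Prob(I_{s,t}(i)=1\mid\F_s)>0$, where $\F_s$ is a $\sigma$-field that contains everything that happened before slot $s$.
\item[(b)] $q_{s,t}(i)\ge\max\{p_s(i),b_0\}$.
\end{enumerate}
Property (a) is the definition of $q$, as used in Fact~2 of \cite{agt}. Property (b) is weaker than the inequality $q\ge1-(1-p)(1-b_0)$ from which Lemma~1 of \cite{agt} is obtained.

\noindent\textbf{Regret bound.}
Our main result is Theorem~1 of \cite{agt}, with these two premises made explicit.

\begin{theorem}\label{thm:main}
Suppose that (a) and (b) hold. For any integers $d\ge0$ and $T\ge1$, any $b_0\in[0,1]$, any assignment of rewards, and learning rate
\[
\eta=\sqrt{\frac{\beta\ln k}{e^2(d+1)T}},
\]
the expected weak regret satisfies
\[
R_T\le(e+e^{-1})M+d\le 2eM+d.
\]
\end{theorem}

The conditions $x=d$, $b_0\le1-e^{-1}$ and $T>(d+1)k\ln k$ of \cite{agt} are allowed but not used. Nor do we need $\eta\le1/(ke(d+1))$, which Lemma~2 of \cite{agt} requires. That inequality means $T\ge\beta k^2(d+1)\ln k$, and it does not follow from the stated condition on $T$ when $b_0>1/k$.

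Appendix~\ref{app:main} contains the whole proof.

\noindent\textbf{From links to observations.}
In \cite{agt}, $b_0$ is the probability of hearing a given \emph{device}, whereas (b) concerns hearing about a given \emph{network}. The argument offered there for passing from one to the other omits the case in which nobody selects the network. The next theorem does without (b).

\begin{theorem}\label{thm:links}
Let $d$, $T$, $b_0$ and $\eta$ be as in Theorem~\ref{thm:main}, and let the protocol treat all devices symmetrically. Then $R_T\le2eM+d$ for any assignment of rewards, in each of the following settings.
\begin{enumerate}
\item[(i)] There are $n\ge7k/6$ devices, and explicit exploration runs with any $x$. Property (a) holds with $\F_s$ the history before slot $s$. Given this history and the other devices' selections in slot $s$, device $j$ hears each other device directly in that slot with probability at least $b_0$.
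\item[(ii)] There are $n\ge k/6$ devices, there is no explicit exploration, and $q$ is computed by \eqref{eq:product}. Each directed link is present with probability $b_0$, independently across links and slots, and independently of the devices' coins.
\end{enumerate}
\end{theorem}

Setting (i) permits correlated links, as when a device that is not listening misses every broadcast. For comparison, the main simulations of \cite{agt} have $n=20$ and $k=5$. The proof is in Appendix~\ref{app:links}.

\noindent\textbf{Limits of the statement.}
Some conditions of this kind are unavoidable.

\begin{proposition}\label{prop:limits}
The bound $R_T\le2eM+d$ fails, for some $T>(d+1)k\ln k$ and some assignment of rewards, in each of the following cases.
\begin{enumerate}
\item The values $n$, $d$ and the link probability $b_0>0$ are fixed, and $k$ is large. Here the algorithm is arbitrary.
\item Explicit exploration is combined with the uncorrected formula \eqref{eq:product}, with $k=2$, $x=d=0$, any $n\ge2$, and no communication ($b_0=0$).
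\end{enumerate}
\end{proposition}

The first case shows that (b) cannot be dropped without relating $n$ to $k$. In the second case (b) holds, so (a) cannot be dropped either. Both examples are in Appendix~\ref{app:limits}.

\section{Other related work}
We know of no proof of the Co-Bandit bound other than the one in \cite{agt}. It adapts the method of Cesa-Bianchi, Gentile, Mansour and Minora \cite{cgmm}, whose key lemma limits the multiplicative growth of the probabilities. Thune, Cesa-Bianchi and Seldin \cite{thune} extend that method to variable delays.

The proof nearest to ours is that of Gy\"orgy and Joulani \cite[Theorem~3.1]{gj}, for a single agent running EXP3 with delays. We take two ideas from it: the split into a look-ahead regret and a drift, and the one-sided inequality \eqref{eq:onesided}. The look-ahead bound is a form of the classical be-the-leader argument \cite{kv}. Their theorem does not cover Co-Bandit, and their drift calculation uses the fact that an outstanding observation has not yet influenced the learner. This fails here, since one observation enters up to $d+1$ updates. Our proof needs neither that independence nor their auxiliary sequence of distributions. In return, the delay multiplies $1/\beta$, as in \cite{agt}, while in \cite{cgmm,gj} it enters additively.

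Jin et al.\ \cite{jin} control the growth of probabilities during a delay by changing the estimator. The frozen denominator in our Lemma~\ref{lem:frozen} serves a similar purpose, but appears only in the analysis. Lemma~\ref{lem:ratio} sums the ratios $p/q$ over devices, an idea from \cite{cgmm}, and then uses symmetry to return to one device. Bar-On and Mansour \cite{baron} obtain individual bounds on fixed graphs without symmetry. Finally, for $d=0$, the standard example of (a) and (b) is the Erd\H{o}s--R\'enyi model of side observations \cite{alon,kocak}, where the rate $\sqrt{T\ln k/\beta}$ is known.

\section{Conclusion}
The regret bound of Co-Bandit follows from Jensen's inequality, the inequality $e^{-y}\ge1-y$, and the means of the loss estimates. The same outline yields the bound from the communication model when there are enough devices. We have not optimized the thresholds on $n$, and Theorem~\ref{thm:links} does not treat formula \eqref{eq:product} with correlated links. We make no claim about losses that depend on the current congestion, or about the separate convergence theorem of \cite{agt}.

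\begin{thebibliography}{11}

\bibitem{alon}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
\newblock From bandits to experts: A tale of domination and independence.
\newblock In {\em NeurIPS}, 2013.

\bibitem{agt}
A.~M. Appavoo, S.~Gilbert, and K.-L. Tan.
\newblock Cooperation speeds surfing: Use Co-Bandit!
\newblock arXiv:1901.07768, 2019.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
\newblock The nonstochastic multiarmed bandit problem.
\newblock {\em SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{baron}
Y.~Bar-On and Y.~Mansour.
\newblock Individual regret in cooperative nonstochastic multi-armed bandits.
\newblock In {\em NeurIPS}, 2019. arXiv:1907.03346.

\bibitem{cgmm}
N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora.
\newblock Delay and cooperation in nonstochastic bandits.
\newblock In {\em COLT}, 2016. arXiv:1602.04741.

\bibitem{book}
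N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{gj}
A.~Gy\"orgy and P.~Joulani.
\newblock Adapting to delays and data in adversarial multi-armed bandits.
\newblock In {\em ICML}, 2021. Numbering as in arXiv:2010.06022.

\bibitem{jin}
T.~Jin, T.~Lancewicki, H.~Luo, Y.~Mansour, and A.~Rosenberg.
\newblock Near-optimal regret for adversarial MDP with delayed bandit feedback.
\newblock In {\em NeurIPS}, 2022. arXiv:2201.13172.

\bibitem{kv}
A.~Kalai and S.~Vempala.
\newblock Efficient algorithms for online decision problems.
\newblock {\em Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{kocak}
T.~Koc\'ak, G.~Neu, and M.~Valko.
\newblock Online learning with Erd\H{o}s--R\'enyi side-observation graphs.
\newblock In {\em UAI}, 2016. arXiv:2604.25271.

\bibitem{thune}
T.~S. Thune, N.~Cesa-Bianchi, and Y.~Seldin.
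\newblock Nonstochastic multiarmed bandits with unrestricted delays.
\newblock In {\em NeurIPS}, 2019. arXiv:1906.00670.

\end{thebibliography}

\onecolumn
\appendices

\section{Proof of upper bound on weak regret}\label{app:main}
Operations and inequalities on vectors are coordinatewise. The estimates are nonnegative, so $w_t$ and $W_t$ are nonincreasing in $t$, and $W_1=k$.

\medskip
\noindent\textbf{Fact 1.}
Property (a) gives $\E[X_{s,t}\mid\F_s]=\ell_s$. Since $p_s$ is $\F_s$-measurable,
\[
\E\,\hl_t(i)=\avg_{s\in S_t}\ell_s(i)\le1
\qquad\text{and}\qquad
\E\ip{p_s}{X_{s,t}}=\E\ip{p_s}{\ell_s}\le1.
\]

\begin{lemma}\label{lem:ahead}
Under (a), for any $\eta>0$,
\[
R_T\le\frac{\ln k}{\eta}+\Delta+d,
\qquad\text{where}\quad
\Delta=\sum_{t=1}^T\avg_{s\in S_t}\E\ip{p_s-p_{t+1}}{X_{s,t}}.
\]
\end{lemma}

\begin{IEEEproof}[\textbf{Proof}]
By Jensen's inequality, $\eta\ip{p_{t+1}}{\hl_t}\le\ln\ip{p_{t+1}}{e^{\eta\hl_t}}=\ln(W_t/W_{t+1})$. Hence, for any network $i$,
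\[
\eta\sum_{t=1}^T\ip{p_{t+1}}{\hl_t}
\le\ln\frac{k}{W_{T+1}}
\le\ln\frac{k}{w_{T+1}(i)}
=\ln k+\eta\sum_{t=1}^T\hl_t(i).
\]
Divide by $\eta$, take expectations and add $\Delta$. With $r_s=\E\ip{p_s}{\ell_s}-\ell_s(i)\in[-1,1]$, Fact~1 gives
\begin{equation}\label{eq:window}
\sum_{t=1}^T\avg_{s\in S_t}r_s\le\frac{\ln k}{\eta}+\Delta.
\end{equation}
The left side is $\sum_{s\le T}c_sr_s$, where $\sum_sc_s=T$ and $c_s\ge\min\{1,\frac{T-s+1}{d+1}\}$. The coefficients below $1$ fall short by at most $\frac{1+\dots+d}{d+1}=\frac d2$ in total, and the total excess of the others equals this shortfall. Thus $\sum_s|1-c_s|\le d$, and $\sum_sr_s$ exceeds the left side of \eqref{eq:window} by at most $d$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $s\in S_t$. Since $W_{t+1}\le W_s$ and $e^{-y}\ge1-y$,
\begin{equation}\label{eq:onesided}
p_{t+1}\ge\frac{w_{t+1}}{W_s}=p_s\exp\Bigl(-\eta\sum_{u=s}^t\hl_u\Bigr)\ge p_s-\eta\sum_{u=s}^tp_s\,\hl_u.
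\end{equation}
Therefore
\[
\E\ip{p_s-p_{t+1}}{X_{s,t}}\le\eta\sum_{u=s}^t\E\ip{p_sX_{s,t}}{\hl_u}.
\]
The sum has at most $d+1$ terms. By (b) and Fact~1, each of them is
\begin{itemize}
\item at most $k$, because $p_s(i)X_{s,t}(i)\le1$ and $\E\,\hl_u(i)\le1$ for every $i$;
\item at most $1/b_0$ if $b_0>0$, because $\hl_u(i)\le1/b_0$ for every $i$ and $\E\ip{p_s}{X_{s,t}}\le1$.
\end{itemize}
So $\Delta\le\eta(d+1)T/\beta=M/e$. Since $(\ln k)/\eta=eM$, Lemma~\ref{lem:ahead} gives $R_T\le(e+e^{-1})M+d$.
\end{IEEEproof}

\section{Proof of the bound from the communication model}\label{app:links}
We keep Lemma~\ref{lem:ahead} and bound $\Delta$ without (b). Lemma~\ref{lem:frozen} shows that it suffices to control $\sum_ip_s(i)/q_{s,t}(i)$ in expectation, and Lemma~\ref{lem:ratio} provides that control. We set $W_u=k$ for $u\le0$.

\medskip
\noindent\textbf{Fact 2.}
For any integer $h\ge0$, under (a),
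\[
\sum_{t=1}^T\E\ln\frac{W_{t-h}}{W_t}
\le h\,\E\ln\frac{k}{W_{T+1}}
\le h\,\eta\avg_i\sum_{t=1}^T\E\,\hl_t(i)
\le h\eta T.
\]
The first step holds because each nonnegative increment $\ln(W_u/W_{u+1})$ is counted at most $h$ times. The second is Jensen's inequality.

\medskip
\noindent\textbf{Fact 3.}
If numbers $y_v\in[0,1]$ have sum $Y>0$, then $\prod_v(1-y_v)\le e^{-Y}\le1/(1+Y)$. Hence
\[
\frac1{1-\prod_v(1-y_v)}\le1+\frac1Y.
\]

\begin{lemma}\label{lem:frozen}
Suppose that (a) holds and that $\E\ip{p_s}{1/q_{s,t}}\le\alpha$ whenever $s\in S_t$. Then $\Delta\le\eta T\bigl((1+d/2)\alpha+2d\bigr)$.
\end{lemma}

\begin{IEEEproof}[\textbf{Proof}]
Fix $t$ and $s\in S_t$, and freeze the denominator by putting $m_u=w_u/W_{t-2d}$. Monotonicity of the weights gives
\begin{equation}\label{eq:minorant}
m_u\le p_r\qquad\text{whenever }\max\{1,t-2d\}\le r\le u.
\end{equation}
In particular $m_{t+1}\le p_{t+1}$. Also $m_u-m_{u+1}\le\eta\,m_u\hl_u$, so
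\[
\ip{p_s-p_{t+1}}{X_{s,t}}\le\ip{p_s-m_s}{X_{s,t}}+\eta\sum_{u=s}^t\avg_{r\in S_u}\ip{m_u}{X_{r,u}X_{s,t}}.
\]
The vector $p_s-m_s$ is nonnegative and $\F_s$-measurable, and its coordinates sum to $1-W_s/W_{t-2d}\le\ln(W_{t-2d}/W_t)$. By Fact~1, the first term on the right has expectation at most $\E\ln(W_{t-2d}/W_t)$. By Fact~2, these terms contribute at most $2d\eta T$ to $\Delta$.

In the other terms, both $r$ and $s$ lie between $t-2d$ and $u$. Hence \eqref{eq:minorant} gives
\[
\ip{m_u}{X_{r,u}X_{s,t}}\le\tfrac12\ip{p_r}{X_{r,u}^2}+\tfrac12\ip{p_s}{X_{s,t}^2}.
\]
This has expectation at most $\alpha$, since $\E[X_{s,t}^2\mid\F_s]\le1/q_{s,t}$ and likewise for $X_{r,u}$. There are $t-s+1$ values of $u$, which averages to at most $1+d/2$ over $s\in S_t$. These terms therefore contribute at most $\eta T(1+d/2)\alpha$.
\end{IEEEproof}

\begin{lemma}\label{lem:ratio}
In both settings of Theorem~\ref{thm:links}, (a) holds and $\E\ip{p_s}{1/q_{s,t}}\le7/\beta$ whenever $s\in S_t$.
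\end{lemma}

\begin{IEEEproof}[\textbf{Proof}]
We prove the bound $7k$ and, when $b_0>0$, the bound $7/b_0$.

\emph{Setting (i).} Property (a) is assumed. Let $\lambda=1-k/n\ge1/7$. A device explores with probability at most $k/n$. So, given $\F_s$, each device $v$ independently selects $i$ with probability at least $\lambda p^v_s(i)$. In particular $q_{s,t}\ge\lambda p_s$, which gives the bound $k/\lambda\le7k$.

If another device selects $i$, then $j$ hears about $i$ with probability at least $b_0$. If only $j$ selects $i$, then $j$ observes it. Thus $q_{s,t}(i)\ge b_0\,\Prob(\text{some device selects }i\text{ in slot }s\mid\F_s)$, and Fact~3 yields
\[
\frac{p^j_s(i)}{q_{s,t}(i)}\le\frac1{b_0}\Bigl(p^j_s(i)+\frac1\lambda\cdot\frac{p^j_s(i)}{\sum_vp^v_s(i)}\Bigr).
\]
The last fraction sums to $1$ over $j$, so by symmetry its expectation is $1/n$. Summing over $i$ gives the bound $\frac1{b_0}\bigl(1+\frac k{\lambda n}\bigr)=\frac1{\lambda b_0}\le\frac7{b_0}$.

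\emph{Setting (ii).} Let $\F_s$ be generated by the history before slot $s$ and the graphs of all slots. Given $\F_s$, the set $H_{s,t}$ is fixed and the devices sample independently from the distributions $p^v_s$. So \eqref{eq:product} satisfies (a). It also satisfies $q_{s,t}\ge p_s$, which gives the bound $k$.

Let $N_j\subseteq H_{s,t}$ consist of $j$ and the devices it hears directly in slot $s$. By Fact~3,
\[
\frac{p^j_s(i)}{q_{s,t}(i)}\le p^j_s(i)+\frac{p^j_s(i)}{\sum_{v\in N_j}p^v_s(i)}.
\]
Let $B$ contain each device with probability $b_0$, independently of everything else. The set $N_j$ is independent of $(p^v_s)_v$, and is distributed as $B$ conditioned on $j\in B$. Hence
\[
\sum_{j=1}^n\E\,\frac{p^j_s(i)}{\sum_{v\in N_j}p^v_s(i)}
=\frac1{b_0}\,\E\sum_{j\in B}\frac{p^j_s(i)}{\sum_{v\in B}p^v_s(i)}\le\frac1{b_0}.
\]
By symmetry, each term on the left is at most $1/(nb_0)$. Summing over $i$ gives the bound $1+k/(nb_0)\le7/b_0$.
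\end{IEEEproof}

\medskip
\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:links}}]
By Lemmas~\ref{lem:frozen} and~\ref{lem:ratio}, and since $\beta\le1$ and $7<e^2$,
\[
\Delta\le\frac{\eta T}{\beta}\Bigl(7+\frac{11}2d\Bigr)\le\frac{7\eta(d+1)T}{\beta}=\frac{7M}e\le eM.
\]
Lemma~\ref{lem:ahead} now gives $R_T\le2eM+d$.
\end{IEEEproof}

\medskip
\noindent\textbf{Remark.}
Fact~3 of \cite{agt} identifies the loss of slot $t$ with the window average $\avg_{s\in S_t}\ell_s$. The bound $2eM+d$ of both theorems also holds if regret is measured with these averages. Indeed, $p_s$ and $p_t$ both dominate $w_t/W_s$ for $s\in S_t$, so $\ip{p_t-p_s}{\ell_s}\le1-W_t/W_s\le\ln(W_{t-d}/W_t)$. By \eqref{eq:window} and Fact~2, that regret is at most $eM+\Delta+d\eta T$. In both proofs, $\Delta+d\eta T\le7\eta(d+1)T/\beta\le eM$.

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\begin{IEEEproof}[\textbf{Case 1}]
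Let $T=\lfloor(d+1)k\ln k\rfloor+1$, so that $2eM+d=O(\sqrt k\,\ln k)$. Choose a network $i^*$ uniformly at random. In every slot, give it loss $0$ and give all other networks loss $1$.

Compare the true run with a run that uses the same coins, but in which every observation shows loss $1$. The second run is independent of $i^*$, and the devices try at most $k/2$ networks in its first $h=\lfloor k/(2n)\rfloor$ slots. With probability at least $1/2$, none of these is $i^*$, and the two runs agree through slot $h$. Moreover, $\E\,p_t(i^*)=1/k$ in the second run. So in the true run, $\E[1-p_t(i^*)]\ge\frac12-\frac1k$ for every $t\le h$. For some choice of $i^*$ we therefore have $R_T\ge h(\frac12-\frac1k)=\Omega(k)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[\textbf{Case 2}]
Let $T$ be a large multiple of $3$, so that $\eta=\Theta(T^{-1/2})$. Use the losses $(0,1)$ in the first $T/3$ slots and $(1,0)$ afterwards. Formula \eqref{eq:product} gives $q_{t,t}=p_t$. Put $z=\ln(w_t(1)/w_t(2))$, which starts at $0$.

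In the first phase, selecting network $1$ leaves $z$ unchanged, and selecting network $2$ raises it by $\eta(1+e^z)$. Because of explicit exploration, network $2$ is selected in any two consecutive slots with conditional probability at least $1/n$. With probability $1-o(1)$, it is thus selected $\Omega(T)$ times in this phase. The selections before the last one bring $z$ to $\Omega(\sqrt T)$, and the last one then takes it above $T$.

In the second phase, $z$ falls by at most $\eta(1+e^{-z})\le2\eta$ per slot while $z\ge0$. It therefore stays above $T/2$, and $p_t(1)=1-o(1)$ throughout. The expected loss is at least $2T/3-o(T)$, whereas network $2$ has total loss $T/3$. Hence $R_T\ge T/3-o(T)$, while $2eM+d=O(\sqrt T)$.
\end{IEEEproof}

\end{document}
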